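# How Many Alternative Paths Must Be Scored? Query Bounds for Strategic Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Single Alternative Path (SAP)* problem, a traffic authority suggests one alternative to a congested route, and a psychological model decides how many drivers take it. The algorithms of Bläsius et al. list the non-dominated paths and score each of them under the model. We determine how far this scoring can be reduced when the network is known but the model is accessible only through exact queries. We consider costs of the form $ax^2+b$ and the Quotient Models that satisfy the Pareto-conformity conditions of Bläsius et al. Keeping the original route is always allowed.

Let the network have $n$ vertices, $q$ of them on the original route. An optimal alternative takes $\Theta(\log^2 n)$ queries in the worst case if it must be disjoint from that route. Up to a factor $O(\log^2 n)$, it takes $q^2$ queries if it may divert once and $2^q$ queries if it is unrestricted. For a $(1+\varepsilon)$-approximation, the worst case over all networks is $\Theta(1/\varepsilon)$ queries in the last two variants, but only $\Theta(\sqrt{\log(1/\varepsilon)})$ in the disjoint one. The lower bounds are unconditional and hold for randomized algorithms, even if the model lies between the Linear Model and the User Equilibrium.

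## 1 Introduction

A road sign that suggests a detour helps only if a suitable share of the drivers follows it. If too few do, the original route stays congested. If too many do, the congestion moves to the detour. Which detour is best therefore depends on the drivers as well as on the network.

Bläsius et al. [1] formalized this as the SAP problem. They also introduced the variants *D-SAP*, where the alternative is disjoint from the original route, and *1D-SAP*, where it diverts only once. Their algorithms have two stages. The first lists the paths that are not dominated, without looking at the psychological model. The second *scores* these paths by determining the overall travel time for each. This is correct for all *Pareto-conform* models, which include a large class of *Quotient Models*.

Scoring is cheap if the model is given by a formula. However, Bläsius et al. leave open how drivers actually behave, and they propose to study models between their Linear Model and the User Equilibrium. If the model is unknown, scoring a path means running a field trial or a simulation. The list can be exponentially long even for D-SAP, so we ask how many of these trials are needed.

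**Our Contribution.** We answer this for all three variants. We assume cost functions $ax^2+b$ with $a,b>0$ and an unknown Quotient Model that satisfies the conditions of [1]. A trial suggests a path and returns the exact flow on it. We count queries to the model, not running time; see Section 2. The table gives the worst-case numbers for networks with $n$ vertices and an original route with $q$ vertices. In the last column, the worst case is over networks of any size.

| | Optimal, lower bound | Optimal, upper bound | $(1+\varepsilon)$-optimal |
|---|---|---|---|
| D-SAP | $\Omega(\log^2 n)$ | $O(\log^2 n)$ | $\Theta(\sqrt{\log(1/\varepsilon)})$ |
| 1D-SAP | $\Omega(q^2)$ | $O(q^2\log^2 n)$ | $\Theta(1/\varepsilon)$ |
| SAP | $\Omega(2^q)$ | $O(2^q\log^2 n)$ | $\Theta(1/\varepsilon)$ |

The upper bounds, in Section 3, are deterministic. The lower bounds, in Section 5, hold for randomized algorithms and for the in-between models that we construct in Section 4.

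Thus, for SAP, no better dominance rule and no adaptive strategy avoids scoring exponentially many paths. For D-SAP, in contrast, the exponential list can be replaced by $O(\log^2 n)$ trials, and no further asymptotic improvement is possible. For approximating D-SAP, even binary search is not optimal: the deterministic query complexity is

$$\sqrt{2\log_2(1/\varepsilon)}\pm O(\log\log(1/\varepsilon)).$$

**Related Work.** Bläsius et al. [1] prove that SAP is NP-hard for a purpose-built model that sends either all drivers or none to the alternative. That result concerns running time and is incomparable to ours. Böther et al. [3] give heuristics for choosing several routes under a known equilibrium model. We know of no earlier query bounds for SAP other than the length of the list in [1].

The closest query model is that of Bhaskar et al. [2], who induce target flows with tolls or Stackelberg routings while observing only equilibria. Roth et al. [13] optimize tolls from such observations, and Fearnley et al. [6] study payoff queries in congestion games. In these works the costs are unknown and the behavior is known, whereas we assume the reverse. Guo et al. [9] learn driver compliance in a dynamic statistical model.

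We use results on parametric shortest paths. If the edge weights are affine in one parameter, the distance between two vertices has $n^{O(\log n)}$ linear pieces, as shown by Gusfield [10]. This is tight by constructions of Carstensen [4], Mulmuley and Shah [12], and Gajjar and Radhakrishnan [8]. Many pieces do not by themselves imply a query bound, because one trial returns a real number. Our construction in Section 5.3 takes from these works the idea of tripling the graph and shifting vertex labels. It additionally places the breakpoints on arbitrarily separated scales without increasing the slopes.

## 2 A Framework for Scoring Alternative Paths

### 2.1 Problem Formalization

**Network and Costs.** Let $G$ be a simple directed graph with $n$ vertices, and let $Q=(v_1,\dots,v_q)$ be the original route from $s=v_1$ to $t=v_q$. Paths are simple and are treated as edge sets. We scale the demand to $1$. Each edge has a *canonical* cost function $\tau_e(x)=a_ex^2+b_e$ with $a_e,b_e>0$, and $\tau_P=\sum_{e\in P}\tau_e$.

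If flow $x$ takes the $st$-path $P$ and flow $1-x$ stays on $Q$, the two travel times are

$$A_P(x)=\tau_{P\setminus Q}(x)+\tau_{P\cap Q}(1),\qquad B_P(x)=\tau_{Q\setminus P}(1-x)+\tau_{P\cap Q}(1).$$

The overall cost is $\mathcal C_P(x)=xA_P(x)+(1-x)B_P(x)$. For $P\ne Q$, the function $A_P$ is strictly increasing and $B_P$ is strictly decreasing. Moreover,

$$A_P(x)\ge x^2\tau_P(1),\qquad B_P(x)\ge(1-x)^2\tau_Q(1).\tag{1}$$

In SAP every $st$-path is feasible. In D-SAP we require $P\cap Q=\emptyset$, and in 1D-SAP we require $P\setminus Q$ to be one subpath of $P$. In each variant the authority may also suggest nothing. We express this by the answer $Q$, which has cost $\mathcal C_Q=\tau_Q(1)$.

**Psychological Models.** A Quotient Model [1] is a differentiable, non-decreasing function $c\colon[0,1]\to\mathbb R_{\ge0}$ with $c(1)>0$. For $P\neq Q$, the function $B_P/A_P-c$ is strictly decreasing, and the flow $x_P$ is its zero. If it is negative everywhere, then $x_P=0$, and if it is positive everywhere, then $x_P=1$. The cost of $P$ is $\mathcal C_P=\mathcal C_P(x_P)$.

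**Definition 1.** A Quotient Model is *admissible* if $c(1)\le1$ and $c(x)(1-c(x))\le xc'(x)$ for all $x$. It is *intermediate* if in addition $x\le c(x)\le1$ for all $x$.

Admissibility is the condition under which [1] proves Pareto-conformity. Intermediate models lie between the Linear Model $c(x)=x$ and the User Equilibrium $c(x)=1$.

**Queries.** An algorithm knows the network and that $c$ is admissible. A *trial* of a path $P\ne Q$ returns $x_P$, and hence $\mathcal C_P$. An *evaluation* at $x$ returns $c(x)$. Our algorithms use only trials, while our lower bounds allow both kinds of *query*.

A feasible path is *$(1+\varepsilon)$-optimal* if its cost is at most $1+\varepsilon$ times the minimum. We assume $0<\varepsilon\le1/8$. A randomized algorithm must succeed with probability at least $2/3$ for every model under consideration. We count its worst-case number of queries.

### 2.2 Comparing a Path with the Optimum

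Let $g(x)=x+(1-x)c(x)$. Where $c(x)>0$, let $h(x)=x/c(x)-x$, so that $1+h=g/c$. The next lemma is from [1, Section 4]. We include its short proof.

**Lemma 2.** *For an admissible model, $g$ is non-decreasing and $h$ is non-increasing. For $P\ne Q$ we have $c(x_P)>0$ and*

1. *$\mathcal C_P\le g(x_P)A_P(x_P)$, with equality if $x_P>0$;*
2. *$\mathcal C_P\le(1+h(x_P))B_P(x_P)$, with equality if $x_P<1$.*

*Proof.* We have $g'=1-c+(1-x)c'\ge0$ and $h'=(c-c^2-xc')/c^2\le0$. At $x=x_P$, we have $B_P\le cA_P$ if $x_P<1$, and $B_P\ge cA_P$ if $x_P>0$. Together with $c(1)>0$, this gives $c(x_P)>0$. The two claims follow from

$$\mathcal C_P-gA_P=(1-x)(B_P-cA_P),\qquad \mathcal C_P-(1+h)B_P=x(A_P-B_P/c).\qquad\square$$

All our algorithms first try a feasible path $P_0\neq Q$ that minimizes $\tau_P(1)$. (If there is none, the answer is $Q$.) In the end they return the best of $Q$ and the tried paths.

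Fix an optimal path $P^*$ with cost $\mathcal C^*$ and flow $x^*$. If $P^*=Q$ or $x^*=0$, then $Q$ is optimal. If $x^*=1$, then $P_0$ is optimal, since Lemma 2 gives $\mathcal C_{P_0}\le\tau_{P_0}(1)\le\tau_{P^*}(1)=\mathcal C^*$. In the analysis of the algorithms we therefore assume $P^*\ne Q$ and $0<x^*<1$. Then

$$\mathcal C^*=g(x^*)A_{P^*}(x^*)=(1+h(x^*))B_{P^*}(x^*).\tag{2}$$

For approximations we also assume $x^*\ge\varepsilon/6$. Otherwise (1) gives $\mathcal C^*\ge(1-\varepsilon/2)\tau_Q(1)$, and $Q$ is $(1+\varepsilon)$-optimal.

**Lemma 3.** *Suppose that $P\cap Q\subseteq P^*\cap Q$ and that $P$ is not optimal. Then $x_P<x^*$ and*

$$1<\frac{\mathcal C_P}{\mathcal C^*}\le\frac{A_P(x_P)}{A_{P^*}(x^*)}\le\frac{A_P(x^*)}{A_{P^*}(x^*)}.$$

*Proof.* The inclusion gives $B_P\le B_{P^*}$. If $x_P\ge x^*$, then Lemma 2 and (2) yield $\mathcal C_P\le(1+h(x^*))B_{P^*}(x^*)=\mathcal C^*$, a contradiction. Hence $x_P<x^*$ and $\mathcal C_P\le g(x^*)A_P(x_P)$. Now divide by (2). $\square$

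## 3 Algorithms with Few Trials

The list in [1] can be exponential already for D-SAP, by an example in the style of Hansen [11]. Take $k$ consecutive pairs of parallel roads, where pair $i$ has costs $(2^i+1)x^2+1$ and $x^2+2^{i-1}+1$. All $2^k$ paths have the same value of $\tau_P(0)+\tau_P(1)$ and distinct values of $\tau_P(0)$, so none dominates another. We avoid such lists by letting each trial depend on the earlier ones.

### 3.1 Exact Solutions by Binary Search

We cover the feasible paths other than $Q$ by *classes*:

- For D-SAP, there is one class.
- For 1D-SAP, there is one class for each $i<j$. It contains the feasible paths that leave $Q$ at $v_i$ and follow it again from $v_j$.
- For SAP, there is one class for each edge set $S\subsetneq Q$. It contains the paths with $P\cap Q\subseteq S$.

In each variant, some class contains $P^*$ and only paths with $P\cap Q\subseteq P^*\cap Q$. We call it the *correct* class.

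Substitute $y=x^2$, and write $\hat A_P(y)=A_P(\sqrt y)$, $y_P=x_P^2$ and $y^*=(x^*)^2$. The function $\hat A_P$ is affine with positive slope and is additive over the edges of $P$. For a class, let $f(y)=\min_P\hat A_P(y)$ on $[0,1]$. This function is concave, strictly increasing and piecewise linear. For each linear piece we fix a path that attains it.

Up to an additive constant, $f$ is the distance between two vertices in a subgraph of $G$ with positive affine edge weights. Gusfield's bound says that such a distance has at most $n^{\log_2 n+O(1)}$ pieces in an acyclic graph with $n$ vertices [10]; see also [8]. Unrolling $G$ into $n$ layers shows that $f$ has $n^{O(\log n)}$ pieces.

**Lemma 4.** *In the correct class, let $P$ be the path of the piece over $[\alpha,\beta]$, and suppose that $P$ is not optimal. Then*

$$y_P<y^*\quad\text{and}\quad f(y^*)<\hat A_P(y_P).\tag{3}$$

*Moreover, $y^*>\beta$ if $y_P>\beta$, and $y^*<\alpha$ otherwise.*

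*Proof.* Lemma 3 and $f\le\hat A_{P^*}$ give (3), which settles the case $y_P>\beta$. Otherwise let $y'=\max(y_P,\alpha)\in[\alpha,\beta]$. Then $f(y^*)<\hat A_P(y')=f(y')$, so $y^*<y'$. As $y_P<y^*$, we must have $y'=\alpha$. $\square$

We run a binary search over the pieces of every class, and continue on the side that Lemma 4 indicates. In the correct class, a piece containing $y^*$ is never discarded before an optimal path has been tried. Each search takes $O(\log^2 n)$ trials, which gives the following.

**Theorem 5.** *For canonical costs and admissible models, an optimal path can be found with $O(\log^2n)$ trials for D-SAP, $O(q^2\log^2n)$ trials for 1D-SAP, and $O(2^q\log^2n)$ trials for SAP.*

### 3.2 Fewer Trials for Disjoint SAP

Binary search uses one bit of each answer, but (3) says more. We combine it with a step in the spirit of the Newton–Dinkelbach method [5].

For $l<r$, let $\sigma^+$ and $\sigma^-$ be the largest and smallest slope of $f$ inside $[l,r]$. The *spread* of the interval is $\ln(\sigma^+/\sigma^-)$. An interval that is a single point has spread $0$ and needs no further refinement.

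**Lemma 6.** *In D-SAP, let $[l,r]$ contain $y^*$ and have spread $\phi$. There is a trial that either uses an optimal path or yields a subinterval containing $y^*$ with spread at most $\phi/2$ and length at most $(e^\phi-1)(r-l)$.*

*Proof.* Try the path $P$ of the last piece inside $[l,r]$ whose slope is at least $\sqrt{\sigma^+\sigma^-}$. Suppose that $P$ is not optimal. By Lemma 4 we learn on which side of this piece $y^*$ lies, and each side has spread at most $\phi/2$.

Let $y'=\max(y_P,l)\le y^*$. The difference $\hat A_P-f$ vanishes somewhere in $[l,r]$, and its slope there is at most $\sigma^+-\sigma^-$ in absolute value. With (3) we get

$$f(y')+\sigma^-(y^*-y')\le f(y^*)<\hat A_P(y')\le f(y')+(\sigma^+-\sigma^-)(r-l).$$

Hence $y'\le y^*\le y'+(e^\phi-1)(r-l)$. We intersect the two intervals obtained. $\square$

After $\log_2(1+\phi)+O(1)$ such steps, the spread is at most $1/2$. As $e^\phi-1\le2\phi$ from then on, the next steps multiply the length by at most $1,\frac12,\frac14,\dots$ So $J$ further steps multiply it by at most $2^{-J(J-1)/2}$.

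**Theorem 7.** *For D-SAP with canonical costs and admissible models, a $(1+\varepsilon)$-optimal path can be found with $\sqrt{2\log_2(1/\varepsilon)}+O(\log\log(1/\varepsilon))$ trials. If all coefficients are integers with sum at most $W$, an optimal path can be found with $O(\sqrt{\log W})$ trials.*

*Proof.* By Lemma 3, every path with $\hat A_P(y^*)\le(1+\varepsilon)f(y^*)$ is $(1+\varepsilon)$-optimal. We maintain an interval $[l,r]$ that contains $y^*$ as long as no such path and no optimal path has been tried. If it becomes empty, we stop. Initially it is $[\varepsilon^2/36,1]$.

First, we repeatedly try the path of a piece containing $\sqrt{lr}$. By Lemma 4, each trial at least halves $\ln(r/l)$. After $O(\log\log(1/\varepsilon))$ trials we have $r\le2l$. Let $l_1$ be the current value of $l$, and let $\bar\sigma=f(l_1)/l_1$. Since $f$ is concave and $f(0)>0$, all slopes to the right of $l_1$ are at most $\bar\sigma$.

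Second, if some piece inside $[l,r]$ has slope at most $\varepsilon\bar\sigma$, we try the path $P$ of the first such piece. If $y^*$ lies on this piece or to its right, then

$$\hat A_P(y^*)\le f(y^*)+\varepsilon\bar\sigma l_1\le(1+\varepsilon)f(y^*),$$

and we are done. So we continue to its left, where the spread is at most $\ln(1/\varepsilon)$.

Third, we apply Lemma 6 until $r-l\le\varepsilon l_1$. This takes at most $\sqrt{2\log_2(1/\varepsilon)}+O(\log\log(1/\varepsilon))$ trials. Finally, we try the path $P$ of a piece containing $r$. It satisfies

$$\hat A_P(y^*)\le f(r)\le f(y^*)+\bar\sigma\varepsilon l_1\le(1+\varepsilon)f(y^*).$$

For integer coefficients, $[0,1]$ has spread at most $\ln W$. The breakpoints of $f$ are fractions with denominator at most $W$, so they are at least $W^{-2}$ apart. After $O(\sqrt{\log W})$ applications of Lemma 6, the interval is shorter than $W^{-2}$ and meets at most two pieces. We try both. $\square$

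### 3.3 Approximation with Overlapping Routes

With overlaps, one number no longer describes the optimum, so we search in the plane. Let $\delta$ be the power of two in $(\varepsilon/80,\varepsilon/40]$. A *state* is a pair $(P,x)$ such that $P\ne Q$ is feasible, $\delta\le x<1$, $B_P(x)\le A_P(x)$ and $\mathcal C_P(x)\le\tau_Q(1)$. Its *position* is the point

$$\bigl(x,\ B_P(x)/A_P(x)\bigr)\in[0,1)\times(0,1].$$

States and positions do not depend on the model. The pair $(P^*,x^*)$ is a state, and its position is $(x^*,c(x^*))$. The next lemma lets us replace it by a nearby state.

**Lemma 8.** *Let $(P,x)$ be a state whose position differs from $(x^*,c(x^*))$ by at most $\delta$ in each coordinate. If $B_P(x)\le(1+\delta)B_{P^*}(x^*)$, then $\mathcal C_P\le(1+36\delta)\max(\mathcal C_P(x),\mathcal C^*)$.*

*Proof.* Write $A,B,C$ for the values of $A_P,B_P,\mathcal C_P(\cdot)$ at $x$. By (1) and $C\le\tau_Q(1)$, we have $xA\le C-(1-x)^3C\le3xC$, so $A\le3C$. We distinguish three cases.

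Case 1: $x_P\le\min(x,x^*)$. The expression $x+(1-x)r$ is $1$-Lipschitz in each variable on the unit square, so $g(x^*)\le x+(1-x)B/A+2\delta$. Lemma 2 gives $\mathcal C_P\le g(x^*)A\le C+2\delta A\le(1+6\delta)C$.

Case 2: $x_P\ge\max(x,x^*)$. Lemma 2 and (2) give $\mathcal C_P\le(1+h(x^*))B\le(1+\delta)\mathcal C^*$.

Case 3: $x_P$ lies between $x$ and $x^*$. Then $0<x_P<1$, so $B_P(x_P)\le A_P(x_P)$. Also $x_P\le x+\delta\le2x$, so $A_P(x_P)\le4A$. The function $\mathcal C_P(\cdot)$ is convex, and its derivative lies between $-3B_P$ and $3A_P$. Hence $\mathcal C_P\le C+3A_P(x_P)\,|x_P-x|\le(1+36\delta)C$. $\square$

The following algorithm prunes a quadtree in the way Frederickson and Johnson [7] search sorted matrices.

**Theorem 9.** *For SAP and 1D-SAP with canonical costs and admissible models, a $(1+\varepsilon)$-optimal path can be found with $O(1/\varepsilon)$ trials.*

*Proof.* The *cells* of level $j$ are the squares $[a2^{-j},(a+1)2^{-j})\times(b2^{-j},(b+1)2^{-j}]$ with integers $0\le a,b<2^j$. Cells with the same value of $a+b$ form a *chain*, ordered by $a$. A later cell in a chain lies strictly to the right of and strictly below an earlier one.

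*Locating the optimum.* We keep the only cell of level $0$ and process the levels $1,\dots,\log_2(1/\delta)$ in turn. Consider each child of a kept cell that contains the position of some state. Choose one such state $(P,x)$ and try $P$. Call the cell *high* if $x\le x_P$, and *low* otherwise. The chosen position is on or above the graph of $c$ in the first case and strictly below it in the second.

Since $c$ is non-decreasing, every cell before a high cell in its chain lies strictly above the graph. Every cell after a low cell lies strictly below it. In each chain we keep only the last high cell and the first low cell. The cell containing $(x^*,c(x^*))$ is therefore always kept. At most $2^{j+2}$ cells are kept on level $j$, so this phase takes $O(1/\delta)$ trials and ends with $O(1/\delta)$ cells.

*Improving the cost.* Let $T_0=\min(\tau_Q(1),\tau_{P_0}(1))$, and start with $T=\min(\mathcal C_Q,\mathcal C_{P_0})\le T_0$. By (1), every feasible path costs at least $T_0/4$.

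We go through the kept cells of the last level. In the current cell, consider the states with $\mathcal C_P(x)\le T/(1+\varepsilon)$, and move on if there is none. Otherwise choose one for which $B_P(x)$ is within a factor $1+\delta$ of the infimum, which is positive, and try its path $P$. If $\mathcal C_P\le T/(1+\delta)$, set $T=\mathcal C_P$ and stay in the cell. Otherwise move on. The value $T$ decreases only $O(1/\delta)$ times, so this phase also takes $O(1/\delta)$ trials.

Suppose that we are in the cell of $(P^*,x^*)$ and that $T\ge(1+\varepsilon)\mathcal C^*$. Then $(P^*,x^*)$ is among the states considered, and Lemma 8 gives

$$\mathcal C_P\le\frac{1+36\delta}{1+\varepsilon}\,T\le\frac T{1+\delta}.$$

So we leave this cell only when $T<(1+\varepsilon)\mathcal C^*$. $\square$

## 4 Psychological Models That Are Hard to Tell Apart

For the lower bounds we need to change a model locally without losing admissibility. This is easiest in terms of $h$.

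**Lemma 10.** *Let $J\subset(0.4,0.6)$ be a closed interval, and let $h\colon J\to(0.1,0.4)$ be continuously differentiable with $h'<0$. There is an intermediate model with $c(x)=x/(x+h(x))$ on $J$. Outside $J$, it can be chosen to depend only on $h$ and $h'$ at the ends of $J$. For $x\in J$, we have $x_P=x$ if and only if $h(x)=x\,(A_P(x)/B_P(x)-1)$.*

*Proof.* On $J$ we have $0<h<1-x$. Extend $h$ to a continuously differentiable, non-increasing function on $[0,1]$ with $0\le h\le1-x$, and let $c=x/(x+h)$. Then $x\le c\le1$ and $c'=(h-xh')/(x+h)^2\ge0$. Moreover, $c(1-c)=xh/(x+h)^2\le xc'$. The last claim is the equation $B_P/A_P=c$ solved for $h$. $\square$

We identify $h$ with this model. Under a given model, the *location* of a trial of $P$ is $x_P$, and the location of an evaluation at $x$ is $x$.

**Lemma 11.** *If a query has location $x$ under one model, and a second model agrees with the first at $x$, then the query has the same location and answer under both.*

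*Proof.* This is clear for evaluations. For a trial, $x_P=x$ holds exactly if $B_P(x)/A_P(x)-c(x)$ is zero, or is negative with $x=0$, or is positive with $x=1$. This depends only on $c(x)$. $\square$

We fix a continuously differentiable function $\psi\colon\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and satisfies $|\psi'|\le3$. In the constructions, a *detour* is a new edge. If it would be parallel to an existing edge, we subdivide it and split its cost evenly.

## 5 Query Complexity of SAP

### 5.1 Lower Bounds for Overlapping Routes

We construct many paths that have the same cost under one model but carry different flows. A small change of the model then makes any one of them the unique optimum. The paths will have the travel times

$$A_w(x)=4x^2+2+w\left(x^2+\tfrac34\right),\qquad B_w(x)=4(1-x)^2+1-wx(2-x)$$

for small $w\ge0$. Let $C_w=xA_w+(1-x)B_w$.

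**Lemma 12.** *There are constants $w_0\in(0,\frac14]$ and $\kappa>0$ with the following property. Suppose that an instance has feasible paths $P_1,\dots,P_N$, where $P_i$ has travel times $A_w,B_w$ with $w=(i-1)w_0/N$. Suppose also that every other feasible path costs at least $4$ under every model. Then finding a $(1+\kappa/N)$-optimal path for all intermediate models requires at least $2N/3-1$ queries, even with randomization.*

*Proof.* Write $C_w=C_0+w\Delta$. We have $C_0(\frac12)=\frac52$, $C_0'(\frac12)=1$ and $\Delta(\frac12)=\frac18$. For $x$ near $\frac12$, define

$$w(x)=\frac{5/2-C_0(x)}{\Delta(x)},\qquad\beta(x)=B_{w(x)}(x),\qquad\bar h(x)=\frac5{2\beta(x)}-1.$$

At $x=\frac12$ we get $w=0$ and $w'=-8$. Hence $\beta=2$ and $\beta'=-4+8\cdot\frac34=2$, which gives $\bar h=\frac14$ and $\bar h'=-\frac54$.

By continuity, there are a closed interval $J\subset(0.4,0.6)$ around $\frac12$ and a rational $w_0\in(0,\frac14]$ with two properties:

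- On $J$ we have $-9\le w'\le-7$, $\bar h'\le-1$, $\bar h\in(0.1,0.4)$, and $C_w'\ge\frac12$ for all $w\in[0,w_0]$.
- Every value in $[0,w_0]$ is attained by $w(x)$ at distance at least $w_0$ from the ends of $J$.

Let $\xi_i\in J$ satisfy $w(\xi_i)=(i-1)w_0/N$. At $x=\xi_i$, the path $P_i$ has $xA+(1-x)B=\frac52=(1+\bar h)B$, that is, $\bar h=x(A/B-1)$. So under the model $\bar h$, it carries flow $\xi_i$ and costs $\frac52$.

The points $\xi_i$ are at least $w_0/(9N)$ apart. With $\gamma=w_0/(20N)$, the intervals $J_i=(\xi_i-\gamma,\xi_i+\gamma)\subset J$ are therefore disjoint. Let

$$h_i(x)=\bar h(x)-\frac\gamma4\,\psi\!\left(\frac{x-\xi_i}\gamma\right).$$

Then $h_i'\le-\frac14$, so $h_i$ is an intermediate model that agrees with $\bar h$ outside $J_i$. By Lemma 11, every $P_j$ with $j\ne i$ still costs $\frac52$ under $h_i$.

The flow $x$ of $P_i$ under $h_i$ lies in $J_i$, again by Lemma 11. It is smaller than $\xi_i$, because lowering $h$ raises $c$. The function $x(A_w/B_w-1)-\bar h$ vanishes at $\xi_i$ and is $\Lambda$-Lipschitz on $J$ for an absolute constant $\Lambda$. Either $\xi_i-x\ge\gamma/2$, or this function has value $-\gamma/4$ at $x$ and thus $\xi_i-x\ge\gamma/(4\Lambda)$. As $C_w'\ge\frac12$, the cost of $P_i$ is $\frac52-\Omega(1/N)$. For a small enough constant $\kappa$, it is the only $(1+\kappa/N)$-optimal path under $h_i$.

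Now fix the random choices of an algorithm with at most $m$ queries, and run it against $\bar h$. Its query locations meet at most $m$ of the intervals $J_i$. For every other $i$, Lemma 11 shows that the run against $h_i$ is identical, and its output is correct for at most one of them. So the algorithm succeeds for at most $m+1$ of the $N$ models. Averaging over the random choices gives $(m+1)/N\ge2/3$. $\square$

**Theorem 13.** *For every $q\ge2$, there are acyclic instances with canonical costs and $n\le2q$ on which finding an optimal path requires at least $\frac23\,2^{q-2}-1$ queries for SAP and at least $\frac23\lfloor q^2/4\rfloor-1$ queries for 1D-SAP. In both variants, finding a $(1+\varepsilon)$-optimal path requires $\Omega(1/\varepsilon)$ queries in the worst case. These bounds hold for randomized algorithms and intermediate models.*

*Proof.* We designate one *main edge* of $Q$. Every other edge $e\in Q$ gets a weight $w_e>0$ and the cost $w_e(x^2+1)$. The weights will sum to some $\bar w<w_0$, and the main edge gets the cost $4x^2+1-2\bar w$. A path that contains the main edge then costs at least $5-2\bar w>4$.

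Suppose that $P$ skips the main edge and further edges of $Q$ of total weight $w$, and that

$$\tau_{P\setminus Q}(x)=4x^2+2-2\bar w+w\left(x^2+\tfrac{11}4\right).\tag{4}$$

Since $\tau_{P\cap Q}(1)=2(\bar w-w)$, its travel times are exactly $A_w$ and $B_w$. It remains to realize the values $w=0,u,\dots,(N-1)u$ with $u=w_0/N$.

For SAP, let $N=2^{q-2}$ and use the weights $u,2u,\dots,2^{q-3}u$. Add a detour of cost $4x^2+2-2\bar w$ parallel to the main edge. Add a detour of cost $w_e(x^2+\frac{11}4)$ parallel to every other edge $e$ of $Q$. The $N$ paths that avoid the main edge satisfy (4) and realize each value once.

For 1D-SAP, let $p=\lfloor q/2\rfloor$ and $N=p(q-p)=\lfloor q^2/4\rfloor$. The main edge is $(v_p,v_{p+1})$. The edges before it have weight $u$, and those after it have weight $pu$. For all $i\le p<j$, add a detour from $v_i$ to $v_j$ with the cost (4), where $w=(p-i)u+(j-p-1)pu$. Each value occurs once, and every path other than $Q$ uses exactly one detour.

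Lemma 12 gives the two exact bounds. In the second instance, SAP and 1D-SAP coincide. Choosing the largest $q$ with $\lfloor q^2/4\rfloor\le\kappa/\varepsilon$ gives the bound $\Omega(1/\varepsilon)$ for both. $\square$

### 5.2 Lower Bounds for Disjoint Routes

From now on, $Q$ is a single edge of cost $4x^2+1$. Every alternative is disjoint from $Q$ and has $B_P(x)=B(x)=4(1-x)^2+1$. We use the coordinate $\lambda=4x^2-1$, in which each $A_P$ is affine and $x=\frac12$ corresponds to $\lambda=0$. Let $F(\lambda)=\min_{P\ne Q}A_P(\lambda)$.

Lemma 6 shows that the search accelerates when the slopes are close together. To limit each query to about one bit, we put the breakpoints of $F$ on a rapidly shrinking Cantor set.

Given positive numbers $\delta_1,\dots,\delta_{D+1}$, let $m_z=\sum_{i\le j}z_i\delta_i$ for every string $z\in\{-1,1\}^j$ with $0\le j\le D$. These strings are the nodes of a binary tree of depth $D$.

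**Definition 14.** The instance is *$D$-nested* if the following hold.

1. Every $A_P$ has slope in $[\frac12,\frac32]$, and $|F(0)-3|\le\delta_1$.
2. For each $1\le j\le D$, there is a $\zeta_j\in(0,1]$ with $\delta_{j+1}\le\zeta_j\delta_j/300$ such that the slope of $F$ drops by at least $\zeta_j$ at every $m_z$ with $|z|=j-1$.

**Lemma 15.** *There is a constant $\delta_0>0$ such that the following holds on every $D$-nested instance with $\delta_1\le\delta_0$. Finding a $(1+\delta_{D+1})$-optimal path for all intermediate models requires at least $D$ queries deterministically, and at least $D/3-1$ queries with randomization.*

*Proof.* For $|z|=j$, let $I_z$ be the open interval with center $m_z$ and radius $20\delta_{j+1}$. The intervals of the two children of $z$ are disjoint and lie in the middle half of $I_z$.

*The models.* Let $\Gamma_\emptyset(\lambda)=F(0)-4\lambda$. For a child $z'$ of a node $z$ of length $j$, let

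$$\Gamma_{z'}(\lambda)=\Gamma_z(\lambda)+\bigl(F(m_{z'})-F(m_z)+4(m_{z'}-m_z)\bigr)\,\psi\!\left(\frac{\lambda-m_z}{20\delta_{j+1}}\right).$$

The factor in front of $\psi$ is at most $5.5\,\delta_{j+1}$ in absolute value. By induction,

$$\Gamma_z(\lambda)=F(m_z)-4(\lambda-m_z)\quad\text{on }I_z.\tag{5}$$

Passing to a child changes the function only on $I_z$, and changes its slope by at most $3\cdot5.5/20<1$. So all $\Gamma_z$ have slopes in $[-5,-3]$, and all descendants of $z$ agree with $\Gamma_z$ outside $I_z$.

Define $h_z(x)=x\,(\Gamma_z(4x^2-1)/B(x)-1)$. Its derivative is

$$h_z'=\frac{\Gamma_z}B-1+\frac{8x^2\,\Gamma_z'}B-\frac{x\,\Gamma_zB'}{B^2}.$$

For $x=\frac12$ and $\Gamma_z=3$, these formulas give $h_z=\frac14$ and $h_z'=2+\Gamma_z'\le-1$. We have $|\Gamma_z(\lambda)-3|=O(|\lambda|+\delta_1)$. Hence there is a fixed interval $J$ around $\frac12$ on which all $h_z$ satisfy Lemma 10, provided that $\delta_0$ is small. We also choose $\delta_0$ so small that $I_\emptyset$ corresponds to an interval in the interior of $J$. The models then agree outside $I_\emptyset$. Under $h_z$, a point of $J$ is the flow of $P$ exactly if $A_P=\Gamma_z$ there.

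*One query cannot serve both children.* Say that a query *enters* $z$ if its location under $h_z$ lies in $I_z$. If it does not, Lemma 11 shows that it has the same answer for all descendants of $z$ and enters none of them.

We claim that no query enters both children $z^-,z^+$ of a node $z$. For evaluations this holds because the two intervals are disjoint. Let the children have length $j$. If the trial of $P$ enters a child $z'$, then (5) gives

$$A_P(m_{z'})-F(m_{z'})\le\left(4+\tfrac32\right)\cdot20\delta_{j+1}=110\,\delta_{j+1}.$$

However, $A_P$ is affine, $F$ is concave, and the slope of $F$ drops by at least $\zeta_j$ at $m_z$. Thus

$$A_P(m_{z^-})+A_P(m_{z^+})=2A_P(m_z)\ge2F(m_z)\ge F(m_{z^-})+F(m_{z^+})+\zeta_j\delta_j.$$

Since $\zeta_j\delta_j>220\,\delta_{j+1}$, the claim follows.

*A correct output enters the leaf.* Let $z$ be a leaf, and let $x_z$ correspond to $\lambda=m_z$. Under $h_z$, a path attaining $F(m_z)$ has flow $x_z$. It costs $(1+h_z(x_z))B(x_z)$, which is close to $\frac52$, whereas $Q$ costs $5$.

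Every alternative $P$ has $x_P\le x_z$, because $A_P\ge F$. If its trial does not enter $z$, then $x_z-x_P\ge2.5\,\delta_{D+1}$, since $d\lambda/dx\le8$. The function $B$ is convex and satisfies $-B'\ge B$ near $\frac12$. By Lemma 2,

$$\mathcal C_P\ge(1+h_z(x_z))B(x_P)\ge(1+2.5\,\delta_{D+1})(1+h_z(x_z))B(x_z).$$

So we may treat the output as one more trial, which has to enter the leaf.

*Counting queries.* Against a deterministic algorithm, start at the root. For each query, move to a child that it does not enter and answer according to that child. With fewer than $D$ queries, the same can be done for the output. The algorithm then fails for every leaf below the final node.

Against a randomized algorithm with $m$ queries, choose the leaf uniformly at random and reveal its signs one at a time. For each query, keep revealing signs until the query does not enter the revealed prefix or the whole leaf is known. The prefix then determines the answer, and the remaining signs are still uniform. By the claim, each new sign ends this process with probability at least $\frac12$. So the $m$ queries and the output reveal at most $2(m+1)$ signs in expectation. Success requires revealing all $D$ signs, and Markov's inequality gives $2(m+1)/D\ge2/3$. $\square$

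**Theorem 16.** *For D-SAP with canonical costs and intermediate models, finding a $(1+\varepsilon)$-optimal path requires $\sqrt{2\log_2(1/\varepsilon)}-O(\log\log(1/\varepsilon))$ queries deterministically and $\Omega(\sqrt{\log(1/\varepsilon)})$ queries with randomization, in the worst case.*

*Proof.* Let $\zeta_j=2^{1-j}/D$, $\delta_1=\delta_0$ and $\delta_{j+1}=\zeta_j\delta_j/300$. Let $F$ be the concave piecewise linear function with $F(0)=3$ whose slope starts at $\frac32$ and drops by $\zeta_j$ at each $m_z$ with $|z|=j-1<D$. The drops sum to $1$.

Each piece therefore has the form $\sigma\lambda+\beta=4\sigma x^2+\beta-\sigma$ with $\sigma\in[\frac12,\frac32]$ and $\beta\ge3$. This is a canonical cost function, and we add a detour from $s$ to $t$ with this cost. The instance is $D$-nested, and

$$\log_2(1/\delta_{D+1})=\tfrac12D^2+O(D\log D).$$

Apply Lemma 15 with the largest $D$ for which $\delta_{D+1}\ge\varepsilon$. $\square$

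### 5.3 Nested Instances with Few Vertices

The last instance has $2^D$ detours, so it gives only a bound of $\Omega(\log n)$. We now build a $D$-nested instance with $2^{O(\sqrt D)}$ vertices.

A *layered network* $H$ has edges only from one layer to the next. The vertices of each layer carry distinct non-negative integer *labels*. Every vertex has an integer *slope*, and every edge has a rational *offset*. The length of a path is $\lambda$ times the sum of its slopes, plus the sum of its offsets. Let $f_H(\lambda)$ be the minimum length of a path from the first layer to the last.

We say that $H$ has *type* $(L,R,S,\ell)$ if it has $L$ layers, its labels are at most $R$, and its slopes and offsets are at most $S$ and $S\ell$ in absolute value, respectively. The next lemma makes many translated copies of $f_H$. Its bound on the slopes does not depend on the translations.

**Lemma 17.** *Let $H$ have type $(L,R,S,\ell)$. Let $\xi_0<\dots<\xi_{N-1}$ be rationals with gaps of at least $4L\ell$, and let $\ell'\ge\max(\ell,|\xi_0|,|\xi_{N-1}|)$. There is a network $H'$ of type $(3L,\,R+N,\,16S(R+N),\,\ell')$ such that, for every $j$, the function $f_{H'}(\xi_j+\mu)-f_H(\mu)$ is affine for $|\mu|\le\ell$.*

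*Proof.* Let $\theta_i=\sum_{a=1}^i(\xi_{a-1}+\xi_a)/2$ and $p_i(\lambda)=\theta_i-i\lambda$. For $\lambda=\xi_j+\mu$ with $|\mu|\le\ell$, we have

$$p_i(\lambda)-p_j(\lambda)\ge|\xi_i-\xi_j|/4.\tag{6}$$

Indeed, for $i>j$ the left side is the sum of the terms $(\xi_{a-1}+\xi_a)/2-\lambda$ over $j<a\le i$. Each term is at least $(\xi_a-\xi_j)/2-\ell\ge(\xi_a-\xi_j)/4$. The case $i<j$ is symmetric.

Replace each layer of $H$ by an entry layer, a middle layer and an exit layer. The entry and exit layers have the old labels, and the middle layer has the labels $0,\dots,R+N-1$. The old edges keep their offsets and lead from exits to entries. Let $K=8S$, and let $\sigma_r$ be the old slope of label $r$ in the layer at hand. We choose the new slopes and edges as follows.

- Entry $r$ has slope $Kr+\sigma_r$, middle vertex $m$ has slope $-2Km$, and exit $r'$ has slope $Kr'$.
- For $0\le i<N$, an edge of offset $K\theta_i-\sigma_r\xi_i$ leads from entry $r$ to middle vertex $r+i$.
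- For $0\le i'<N$, an edge of offset $K\theta_{i'}$ leads from middle vertex $r'+i'$ to exit $r'$.

Since $|\theta_i|\le N\ell'$, this network has the claimed type. Crossing the three layers from entry $r$ with the choices $i,i'$ leads to exit $r+i-i'$ and has length

$$Kp_i(\lambda)+Kp_{i'}(\lambda)+\sigma_r(\lambda-\xi_i).$$

Let $\lambda=\xi_j+\mu$ with $|\mu|\le\ell$. For $i=i'=j$, the crossing preserves the label and has length $2Kp_j(\lambda)+\sigma_r\mu$. By (6), any other crossing from $r$ is longer by at least $S|\xi_i-\xi_j|+2S|\xi_{i'}-\xi_j|\ge4LS\ell$.

The paths that always choose $i=i'=j$ correspond to the paths of $H$. Their minimum length is

$$2KLp_j(\lambda)+f_H(\mu)\le2KLp_j(\lambda)+2LS\ell.$$

On any path, the terms $\sigma_r\mu$ and the old offsets sum to at least $-2LS\ell$. Every other path therefore has length at least $2KLp_j(\lambda)+4LS\ell-2LS\ell$. Hence $f_{H'}(\lambda)=2KLp_j(\lambda)+f_H(\mu)$. $\square$

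**Theorem 18.** *For D-SAP with canonical costs and intermediate models, finding an optimal path requires $\Omega(\log^2n)$ queries in the worst case, even with randomization and on acyclic graphs. For integer coefficients with sum at most $W$, it requires $\Omega(\sqrt{\log W})$ queries in the worst case.*

*Proof.* For $k\ge1$, let

$$D=k^2,\qquad N=L=3^k,\qquad S=(16(kN+1))^k,\qquad\eta=\frac1{2S(L+1)}.$$

Let $\rho$ be the largest unit fraction that is at most $\min(\delta_0,\eta/300)$, so that $\rho=2^{-O(k^2)}$. For $0\le j\le k$, let $\ell_j=2\rho^{D-jk+1}$.

Let $H_0$ be one layer of two vertices, with labels and slopes $0$ and $1$. It has type $(1,1,1,\ell_0)$, and $f_{H_0}=\min(0,\lambda)$ has a breakpoint at $0$. For $j=1,\dots,k$, obtain $H_j$ from $H_{j-1}$ by Lemma 17 with $\ell'=\ell_j$ and the $N$ translations

$$\sum_{i=D-jk+1}^{D-jk+k}z_i\rho^i,\qquad z_i\in\{-1,0,1\}.$$

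These are distinct multiples of $\rho^{D-jk+k}=\ell_{j-1}/(2\rho)$, which is at least $4L\ell_{j-1}$. Their absolute values are below $\ell_j$, so the lemma applies.

By induction, $f_{H_j}$ has a breakpoint at every sum $\sum_{i=D-jk+1}^Dz_i\rho^i$ with $z_i\in\{-1,0,1\}$, and these sums lie in $(-\ell_j,\ell_j)$. Thus $H=H_k$ has type $(L,kN+1,S,2\rho)$, and $f_H$ has a breakpoint at every $\sum_{i=1}^Dz_i\rho^i$. The slopes are integers, so each breakpoint lowers the slope by at least $1$.

Add $s$ and $t$, with edges of offset $0$ from $s$ to the first layer and from the last layer to $t$. Give $t$ slope $0$. An edge of offset $\omega$ into a vertex of slope $\sigma$ gets the cost

$$\frac{4x^2+2}{L+1}+\eta\bigl(\sigma(4x^2-1)+\omega\bigr).$$

Both coefficients are positive, because $|\sigma|,|\omega|\le S$. Finally, add the edge $Q$.

Every alternative has $L+1$ edges, so $F(\lambda)=3+\lambda+\eta f_H(\lambda)$. The slope of each alternative differs from $1$ by at most $\eta LS\le\frac12$, and $|F(0)-3|\le\eta L\cdot2\rho S\le\rho$. The instance is therefore $D$-nested with $\delta_j=\rho^j$ and $\zeta_j=\eta$. It has $O(k9^k)$ vertices, and Lemma 15 gives a bound of $k^2/3-1=\Omega(\log^2n)$ queries.

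All offsets are multiples of $\rho^D/2$. Multiplying all costs by $2/(\eta\rho^D)$ changes no flow and gives integer coefficients with sum $2^{O(k^4)}$. This proves the second claim. $\square$

The construction also shows that adaptivity is essential. No path enters two leaves in the proof of Lemma 15. So a list of candidates that is computed without the model, as in [1], needs $2^D=n^{\Omega(\log n)}$ paths on these instances to contain an optimum for every intermediate model.

## 6 Conclusion

For canonical costs and an unknown admissible Quotient Model, the permitted overlap with the original route decides how much has to be learned about the drivers. Unrestricted overlap forces exponentially many queries for an exact solution, while disjoint alternatives need $\Theta(\log^2n)$. Permitting a single diversion already raises the cost of a $(1+\varepsilon)$-approximation from $\Theta(\sqrt{\log(1/\varepsilon)})$ to $\Theta(1/\varepsilon)$ queries.

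The exact bounds for 1D-SAP and SAP leave a gap of $O(\log^2n)$, and we do not know whether the searches in different classes can share their trials. Our algorithms also rely on exact observations, in particular in Lemma 6. It would be useful to know the corresponding bounds when a trial only samples the choices of finitely many drivers. Finally, we have counted only queries. The running time needed for one fixed, explicitly given model is a separate question.
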